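\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{\bf Exact variable selection with Azadkia \& Chatterjee's rank correlation: a phase transition in the number of responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
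\maketitle

\begin{abstract}
The algorithm FOCI of Azadkia and Chatterjee and its multi-response extension MFOCI of Ansari and Fuchs select variables without a model and without a threshold. They are known to find all relevant predictors. We determine when they find \emph{only} these. For smooth models with $s$ relevant predictors, $q$ responses and conditionally i.i.d.\ irrelevant predictors, we derive the asymptotics of the selection path whenever the number $p$ of predictors satisfies $\log p=o(n)$. If $s+q\le4$, the selection is never consistent. If $s+q\ge5$, the sign of an explicit constant $B$ decides. For $B>0$, as in normal models, exact recovery has a sharp threshold at $\log p=B^2n^{1-4/(s+q)}/(2\sigma^2)$, with $\sigma$ explicit. For $B<0$ it fails, and there are models in which FOCI returns every predictor for the response $Y$ but exactly the relevant ones for $-Y$. Three artificial responses remove both defects. Finally, we show that a threshold-free variant, with a matching in place of nearest neighbors, recovers the Markov boundary also under general dependence among the predictors.
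\end{abstract}

\noindent{\it Keywords:} Markov boundary, moderate deviations, multi-output feature selection, nearest neighbor graph, selection consistency

\section{Introduction}

When a response vector $\YY=(Y_1,\dots,Y_q)$ is regressed on predictors $\XX=(X_1,\dots,X_p)$, one wants to discard the predictors that carry no information of their own. A set $A\subseteq\{1,\dots,p\}$ is \emph{sufficient} if $\YY$ and $\XX$ are conditionally independent given $\XX_A=(X_j)_{j\in A}$. A smallest sufficient set $S$ is called the \emph{Markov boundary}. For a set $\hat S$ selected from $n$ i.i.d.\ observations, there are two notions of consistency:
\begin{enumerate}[({S}1)]
\item \emph{Sufficiency}: $P(\hat S\supseteq S)\to1$.
\item \emph{Exact recovery}: $P(\hat S=S)\to1$.
\end{enumerate}
The rule that keeps every predictor satisfies (S1). Only (S2) guarantees that anything is discarded.

We study (S2) for the algorithm MFOCI of Ansari and Fuchs \cite{AF}, which for $q=1$ is the algorithm FOCI of Azadkia and Chatterjee \cite{AC}. All responses below have continuous distribution functions. Put $\WW^{A,i}:=(\XX_A,Y_1,\dots,Y_{i-1})$ and define
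\[
G^{A,i}(w):=\big(t\mapsto P(F_{Y_i}(Y_i)\ge t\mid \WW^{A,i}=w)\big)\in L^2(0,1).
\]
Azadkia \& Chatterjee's rank correlation and its estimator are then
\begin{align}
\xi(Y_i,\WW^{A,i})&=6\,\E\|G^{A,i}(\WW^{A,i})\|^2-2,\label{xi}\\
\xi_n(Y_i,\WW^{A,i})&=\frac{6}{n^2-1}\sum_{k=1}^n\min\{R_k,R_{N(k)}\}-\frac{2n+1}{n-1}.\label{xin}
\end{align}
Here $R_k$ is the rank of the $k$th observation of $Y_i$, and $N(k)$ is the index of the Euclidean nearest neighbor of the $k$th observation of $\WW^{A,i}$. Both quantities are $0$ if $\WW^{A,i}$ is empty. Write
\[
\Lambda(A):=\sum_{i=1}^q\xi(Y_i,\WW^{A,i}),\qquad \Lambda_n(A):=\sum_{i=1}^q\xi_n(Y_i,\WW^{A,i}).
\]
The measure of predictability in \cite{AF} is $T(\YY,\XX_A)=(\Lambda(A)-\Lambda(\emptyset))/(q-\Lambda(\emptyset))$. It increases with $A$ and is maximal exactly on the sufficient sets. Its estimator is the same expression in $\Lambda_n$, so MFOCI can be described as follows. Let $\hat S_0=\emptyset$, and obtain $\hat S_{m+1}$ from $\hat S_m$ by adding the index that maximizes $\Lambda_n$ (the smallest one in case of ties). The output $\hat S$ is the first $\hat S_m$ with $\Lambda_n(\hat S_{m+1})\le\Lambda_n(\hat S_m)$, or $\hat S_p$ if there is none.

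The consistency theorems for FOCI \cite{AC}, its kernel version \cite{HDS} and MFOCI \cite{AF} establish (S1) and leave the size of $\hat S$ open. Yet a small output is the purpose of these methods, and FOCI serves as an estimator of the Markov boundary in causal discovery \cite{ATB}. In the two-response simulations of \cite{AF}, a symmetrized MFOCI is exactly right in only $27\%$ to $77\%$ of the runs. The difficulty is that $\Lambda$ is constant on the supersets of $S$. Once $S$ has been found, the stopping rule compares nothing but estimation errors.

We identify these errors. With $s:=|S|$, the results are as follows.
\begin{enumerate}[(1)]
\item After $m$ irrelevant predictors have been added, the criterion differs from $\Lambda(S)$ asymptotically by
\[
\sigma_m\sqrt{2\log p/n}-B_m\,n^{-2/(s+q-1+m)},
\]
with explicit constants (Theorem \ref{path}). The first term is the gain from choosing the best of many useless variables. The second is a bias, which acts as a penalty if $B_m>0$.
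\item Exact recovery fails if $s+q\le4$. For $s+q\ge5$ and $B_1>0$, it holds up to a sharp threshold for $\log p$ of order $n^{1-4/(s+q)}$ (Theorem \ref{exact}). Additional responses therefore help, because the chain construction of $T$ puts them into the nearest neighbor search. We also bound $|\hat S|$ (Corollary \ref{size}).
\item The constants $B_m$ are positive in normal models but can all be negative. Hence no bound on $|\hat S|$ holds under the known conditions for (S1) (Propositions \ref{normal} and \ref{cosine}).
\item Two modifications achieve (S2) for all $s,q\ge1$, without a sign condition and still without a threshold (Corollary \ref{artificial} and Theorem \ref{balanced}). The second allows general dependence among the predictors.
\end{enumerate}

That a superfluous variable can penalize itself by slowing down a nonparametric estimator is known from cross-validated kernel regression \cite{Zhang,YT}. Nearest neighbor expansions of order $n^{-2/d}$ go back to \cite{PSV}. For $\xi_n$, the bias was studied in \cite{ACH} and shown to be negligible for $d\le3$. Central limit theorems for a fixed set of predictors are given in \cite{LH,SDH,AF}, and our variance constants extend those found under independence in \cite{SDH}. The main new step is a moderate deviation principle that holds conditionally on the predictors already selected, uniformly over all choices of them. Some regularity is unavoidable, since sufficiency cannot be tested consistently over all absolutely continuous laws \cite{Suth}.

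Throughout, $s,q\ge1$ are fixed, $S=\{1,\dots,s\}$, and $p=p_n>s$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\Phi$ for the standard normal distribution function. Constants $c,C>0$ do not depend on $n$ or $p$ and may change from line to line.

\section{Properties of the Selected Set}\label{secmain}

In this section we describe the selection path, derive the conditions for exact recovery, and evaluate them in two classes of models.

\subsection{Assumptions and Constants}

\begin{assumption}\label{ass}
The law of $(\YY,X_1,X_2,\dots)$ is fixed and has the following properties.
\begin{enumerate}[(i)]
\item Given $(\XX_S,\YY)$, the variables $X_{s+1},X_{s+2},\dots$ are i.i.d.\ with a law that depends only on $\XX_S$.
\item For all finite $A\supseteq S$ and $0\le i\le q$, the vector $(\XX_A,Y_1,\dots,Y_i)$ has moments of all orders and a positive $C^1$ density $f$ such that $\nabla\log f$ grows at most polynomially. The maps $G^{S,i}$ are $C^2$, and their first two derivatives grow at most polynomially.
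\item For every $A\subsetneq S$, we have $\max_{j\in S\setminus A}\Lambda(A\cup\{j\})>\Lambda(A\cup\{s+1\})$.
\end{enumerate}
\end{assumption}

Part (i) covers independent noise variables as well as noisy proxies of $\XX_S$. It implies that $G^{A,i}=G^{S,i}$ for $A\supseteq S$, the additional coordinates being ignored. Part (iii) says that the population algorithm returns $S$. For independent noise variables, it is the usual requirement \cite{AC} that every insufficient set can be improved by one predictor.

Let $d_m:=s+q-1+m$, let $f_m$ be the density of $\WW^{\{1,\dots,s+m\},q}$ on $\R^{d_m}$, and let $\omega_d$ be the volume of the unit ball in $\R^d$. For $d=d_m\ge4$ and $G=G^{S,q}$, define
\begin{equation}\label{B}
B_m:=\frac{3\,\Gamma(1+2/d)}{d\,\omega_d^{2/d}}\int_{\R^d}f_m^{1-2/d}\Big(\sum_{a=1}^d\|\partial_aG\|^2+\frac{d+2}{2(d-2)}\,\Delta\|G\|^2\Big)\,dw,
\end{equation}
where $\Delta$ is the Laplacian. For $d_m\le3$ put $B_m:=0$.

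Next, add the origin to a homogeneous Poisson process in $\R^d$. Let $\mu_d$ be the probability that the origin is the nearest neighbor of its nearest neighbor, and let $\nu_d$ be the variance of the number of points whose nearest neighbor is the origin; cf.\ \cite{Henze}. With $G=G^{S,i}(\WW^{S,i})$ and $K(t,u):=G(t\vee u)-G(t)G(u)$, put
\[
a_i:=\E\iint K(t,u)^2\,dt\,du,\qquad b_i:=\E\iint G(t)K(t,u)G(u)\,dt\,du,
\]
\begin{equation}\label{sigma}
\sigma_m^2:=36\sum_{i=1}^q\big[(1+\mu_{s+m+i-1})\,a_i+\nu_{s+m+i-1}\,b_i\big].
\end{equation}
Since $(\XX_S,\YY)$ has a density, we have $a_i>0$ and thus $\sigma_m>0$.

\subsection{The Selection Path}

\begin{theorem}[Asymptotics of the path]\label{path}~\\
Suppose that Assumption \ref{ass} holds and $\log p=o(n)$. Then, with probability tending to one, $\hat S_s=S\subseteq\hat S$. Moreover:
\begin{enumerate}[(i)]
\item If $p\to\infty$, then for every fixed $m\ge0$,
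\[
\Lambda_n(\hat S_{s+m})-\Lambda(S)=\1_{\{m\ge1\}}\,\sigma_m\sqrt{\frac{2\log p}{n}}-\frac{B_m}{n^{2/d_m}}+o_P\Big(\sqrt{\frac{\log p}{n}}+\frac1{n^{2/d_m}}\Big).
\]
\item Let $p$ be fixed, and write $m=|A|-s$ for $A\supseteq S$. If $d_m\ge5$, then $n^{2/d_m}(\Lambda_n(A)-\Lambda(S))\to-B_m$ in probability. Further, there are random variables $C_n=\Lambda(S)+O_P(n^{-1/2})$ such that the variables $\sqrt n(\Lambda_n(A)-C_n)$ with $d_m\le4$ converge jointly in distribution to independent $N(-B_m,\sigma_m^2)$ variables.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{secproof}. The case $m=1$ determines whether the algorithm stops at $S$.

\subsection{Exact Recovery}

\begin{theorem}[Phase transition]\label{exact}~\\
Suppose that Assumption \ref{ass} holds and $\log p=o(n)$.
\begin{enumerate}[(i)]
\item Let $s+q\le4$. If $p\to\infty$, then $P(\hat S=S)\to0$. If $p$ is fixed, then, for $Z\sim N(0,1)$,
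\[
P(\hat S=S)\longrightarrow\E\Big[\Phi\Big(\frac{B_1+\sigma_0Z}{\sigma_1}\Big)^{p-s}\Big]\in(0,1).
\]
\item Let $s+q\ge5$ and $B_1>0$, and put $L_n^*:=B_1^2\,n^{1-4/(s+q)}/(2\sigma_1^2)$. Then
\[
P(\hat S=S)\longrightarrow\begin{cases}1&\text{if }\limsup\,(\log p)/L_n^*<1,\\0&\text{if }\liminf\,(\log p)/L_n^*>1.\end{cases}
\]
\item Let $s+q\ge5$ and $B_1<0$. Then $P(\hat S=S)\to0$.
\end{enumerate}
\end{theorem}

For instance, if $s+q\le3$, then a single irrelevant predictor is selected with limiting probability $1/2$, however strong the signal is. The later steps of the path control the number of false selections.

\begin{corollary}[Size of the selected set]\label{size}~\\
Suppose that Assumption \ref{ass} holds, $p\to\infty$, and $\log p=n^{\gamma+o(1)}$ with $\gamma\in[0,1)$. If $B_m>0$ whenever $d_m\ge5$, then, with probability tending to one,
\[
|\hat S|\le s^*:=\max\Big\{s,\ \Big\lfloor\frac4{1-\gamma}\Big\rfloor+1-q\Big\}.
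\]
Suppose in addition that $\sigma_1<\dots<\sigma_{s^*-s}$, and that $\gamma=0$ or $4/(1-\gamma)$ is not an integer. Then $P(|\hat S|=s^*)\to1$.
\end{corollary}

\subsection{The Multivariate Normal Distribution and a Counterexample}

The first term in \eqref{B} is nonnegative and measures how the conditional law changes between neighbors. The second arises because a nearest neighbor tends to lie in the direction of higher density. It can have either sign.

\begin{proposition}[Multivariate normal distribution]\label{normal}~\\
Suppose that all vectors $(\XX_A,\YY)$ are nondegenerate normal and that $Y_q$ is not independent of $\WW^{S,q}$. Then Assumption \ref{ass}(ii) holds, and $B_m>0$ whenever $d_m\ge4$.
\end{proposition}

\begin{example}
Let $Y_i=X_1+Z_i$ for $i\le q$, where all $X_j$ and $Z_i$ are independent standard normal, and let $p\to\infty$ at most polynomially in $n$. Then $P(\hat S=\{1\})$ tends to $0$ for $q\le3$ and to $1$ for $q\ge4$. So with four responses the joint selection is exact, although each of the four separate selections contains a false variable.
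\end{example}

\begin{proposition}[FOCI can select everything]\label{cosine}~\\
Let $q=1$, $s\ge4$ and $Y=\varepsilon\sum_{j=1}^s\cos X_j+Z$, where $Z,X_1,X_2,\dots$ are independent standard normal. Fix a sufficiently small $\varepsilon>0$, and let $\log p=o(n^{1-4/(s+1)})$.
\begin{enumerate}[(i)]
\item For the response $Y$, we have $P(|\hat S|\ge\min\{p,M\})\to1$ for every $M$.
\item For the response $-Y$, we have $P(\hat S=S)\to1$.
\end{enumerate}
\end{proposition}

\section{Exact Variable Selection without a Threshold}\label{secfix}

Theorem \ref{exact} exhibits two obstacles to (S2): a dimension that is too low, and a bias of the wrong sign. We give two ways of removing them.

\subsection{Artificial Responses}

The first leaves the algorithm unchanged. It shows that the multi-response method is useful even when there is only one response.

\begin{corollary}[Three artificial responses]\label{artificial}~\\
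Let $(V_1,V_2,V_3)$ be nondegenerate normal and independent of $(\XX,\YY)$, with $V_2$ and $V_3$ correlated. If Assumption \ref{ass} holds and $\log p=o(n^{1/5})$, then MFOCI applied to the response $(\YY,V_1,V_2,V_3)$ satisfies (S2).
\end{corollary}

\subsection{Balanced MFOCI}

Under general dependence among the predictors, a forward search may pick up proxies before it has found $S$, and these must be removed again. Let $n$ be even, dropping one observation if necessary. The \emph{greedy matching} of $n$ points repeatedly pairs the two closest unpaired points. In fixed dimension it can be computed in $O(n\log n)$ time \cite{Besp}. Matchings were used for two-sample tests in \cite{Ros}, and general geometric graphs for measuring dependence in \cite{DGS}.

Append the same $r\ge3$ artificial, independent $U(0,1)$ coordinates to every vector $\WW^{A,i}$. Define $\xi_n^*$ by \eqref{xin}, with $N(k)$ replaced by the partner of $k$ in the greedy matching of the extended vectors, and let $\Lambda_n^*(A)$ be the sum of these values over $i$. \emph{Balanced MFOCI} starts from $\emptyset$ and adds the best predictor as long as this increases $\Lambda_n^*$. It then deletes the best predictor as long as this increases $\Lambda_n^*$. We denote the result by $\hat S^*$.

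\begin{assumption}\label{ass2}
The set $S$ is sufficient. The vector $(\XX_S,\YY)$ has a fixed density, which is positive on a connected open set and zero elsewhere. The law of $(\XX,\YY)$ may depend on $n$, but there are constants $\delta,C,C_a>0$ such that:
\begin{enumerate}[(i)]
\item For every $A\not\supseteq S$ there is some $j$ with $\Lambda(A\cup\{j\})\ge\Lambda(A)+\delta$.
\item For $|A|\le2q/\delta+1$ and $i\le q$, the vector $\WW^{A,i}$, if nonempty, has a density bounded by $C$ and satisfies $\E|\WW^{A,i}|^a\le C_a$ for all $a\ge1$. Further,
\[
\|G^{A,i}(w)-G^{A,i}(w')\|\le C(1+|w|+|w'|)^C\,|w-w'|.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[Recovery of the Markov boundary]\label{balanced}~\\
If Assumption \ref{ass2} holds and $\log p=o(n^{1-4/(r+s+1)})$, then $P(\hat S^*=S)\to1$.
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item Apart from the density requirements, Assumption \ref{ass2} consists of signal, tail and Lipschitz conditions of the type used for (S1) in \cite{AC,AF}. The algorithm uses none of its constants.
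\item The choice $r=3$ covers $\log p=o(n^{1/5})$ for all $s$ and $q$. For any $\gamma<1$, a larger fixed $r$ covers $\log p\le n^\gamma$.
\end{enumerate}
\end{remark}

\section{Proof of Theorem \ref{path}}\label{secproof}

Put $L:=\log p$ and $\lambda:=\sqrt{L/n}$, so that $L\ge\log2$ and $\lambda\to0$. We first split $\Lambda_n(A)$ into a part common to all $A\supseteq S$, a bias, and a centered sum $Q(A)$. We then compute the moment generating function of $Q(A)$ and show that it is essentially unchanged if we condition on everything except the last predictor. This allows us to follow the adaptive choices of the algorithm.

\bigskip\noindent{\bf Step 1: Nearest neighbor statistics.}
Join each observation of $\WW^{A,i}$ to its first and second nearest neighbors $N(k)$ and $N_2(k)$. Almost surely, the degrees of this graph are bounded in terms of the dimension, and inserting or deleting an observation changes boundedly many edges. We call a statistic \emph{local} if it is a sum of $n$ uniformly bounded terms, the $k$th of which is determined by the observations and edges within two steps of $k$ in boundedly many such graphs. A local statistic $F$ has bounded differences, so McDiarmid's inequality gives
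\begin{equation}\label{mcd}
P(|F-\E F|>x)\le2e^{-cx^2/n}.
\end{equation}
The same holds for $F=n\Lambda_n(A)$ with $|A|$ bounded, since replacing one observation changes each of the other ranks by at most one.

We need a refinement of \eqref{mcd}. Write $D_kF:=F-F^{(k)}$, where $F^{(k)}$ is the statistic computed without observation $k$.

\begin{lemma}[Negligible fluctuations]\label{negl}~
Let $F=F_n$ be a function of $n$ independent observations with $|F|\le Cn$ and $|D_kF|\le C$. Suppose that for every $\varepsilon>0$ there is $c_\varepsilon>0$ with $P(\sum_k(D_kF)^2>\varepsilon n)\le e^{-c_\varepsilon n}$ for large $n$. Then, for all $\theta\in\R$ and $\varepsilon,M>0$,
\[
\log\E e^{\theta\lambda(F-\E F)}=o(L)\qquad\text{and}\qquad P\big(|F-\E F|>\varepsilon\sqrt{nL}\big)=o(p^{-M}).
\]
\end{lemma}

\begin{proof}
Let $\chi(t):=\log\E e^{t(F-\E F)}$. The modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} states that
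\[
t\chi'(t)-\chi(t)\le\E\Big[e^{tF}\sum_k\big(e^{-tD_kF}-1+tD_kF\big)\Big]\Big/\E e^{tF}.
\]
For $|t|\le|\theta|\lambda$ and large $n$, the right-hand side is at most
\[
t^2\big(\varepsilon n+C^2n\,e^{2C|t|n-c_\varepsilon n}\big)\le2\varepsilon nt^2.
\]
Integrating $(\chi(t)/t)'\le2\varepsilon n$ gives $0\le\chi(\theta\lambda)\le2\varepsilon\theta^2L$, which proves the first claim. By Markov's inequality, the probability in the second claim is at most $2e^{-\theta\varepsilon L+o(L)}$ for every $\theta>0$. Since $\theta$ is arbitrary and $L\ge\log 2$, the second claim follows.
\end{proof}

For the next two lemmas, fix $i$ and a finite set $A\supseteq S$. Let $\WW_k\in\R^d$ be the observations of $\WW^{A,i}$, let $f$ be their density, and put $G:=G^{S,i}$ and $\deg(k):=\#\{l:N(l)=k\}$. Let $\cN$ be the set of indices $l\neq1$ that belong to a nearest neighbor edge which appears or disappears when observation $1$ is deleted. Primes refer to a second finite set $A'\supseteq S$ with $A'\ne A$.

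\begin{lemma}[Local geometry]\label{geom}~
For every bounded function $h$ of the first observation of $\WW^{S,i}$,
\begin{enumerate}[(i)]
\item $\E[h\,(\deg(1)-1)^2]\to\nu_d\,\E h$ and $\E[h\,\1_{\{N(N(1))=1\}}]\to\mu_d\,\E h$;
\item $\E[h\,(\deg(1)-1)(\deg'(1)-1)]\to0$ and $P(\cN\cap\cN'\ne\emptyset)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on observation $1$. Partition $\R^d$ into finitely many cones with apex $\WW_1$, nonempty interior and angular diameter below $\pi/3$. Let $\varrho^*$ be the smallest radius within which every cone contains another observation. As $f$ is positive and continuous, $n^{1/d}\varrho^*$ is tight. A point with nearest neighbor $\WW_1$ is the closest point of its cone. Hence $\deg(1)$, $\cN$ and the event $\{N(N(1))=1\}$ are determined by the observations within distance $3\varrho^*$ of $\WW_1$.

For fixed $M$, the events $\{|\WW_l-\WW_1|\le Mn^{-1/d}\}$ and $\{|\WW'_l-\WW'_1|\le Mn^{-1/d'}\}$ have probabilities of order $1/n$. Their intersection has probability $o(1/n)$. Indeed, one of them confines a coordinate that is free in the other to a shrinking interval, and $\WW^{A\cup A',i}$ has a continuous density. So the two neighborhoods have no index $l\ne1$ in common with probability tending to one. By Poisson approximation, the two rescaled configurations converge in total variation to independent homogeneous Poisson processes on balls of radius $M$.

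Letting $M\to\infty$, all claims follow by bounded convergence. For (ii), note that the limiting degree has mean one because $\E\deg(1)=1$.
\end{proof}

\begin{lemma}[Bias]\label{bias}~
Let $\beta_n:=\E\langle G(\WW_1),G(\WW_{N(1)})-G(\WW_1)\rangle$. If $d\ge3$, then $-6n^{2/d}\beta_n$ converges to the right-hand side of \eqref{B}, formed with the present $d$, $f$ and $G$. If $d\le3$, then $\beta_n=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\varrho:=|\WW_{N(1)}-\WW_1|$. Given $\WW_1=w$ and $\varrho=x$, the vector $u=\WW_{N(1)}-w$ has a density proportional to $f(w+u)$ on the sphere of radius $x$. Let $\beta(w,x)$ be the conditional expectation of the inner product. Taylor's formula gives
\[
\lim_{x\to0}\frac{\beta(w,x)}{x^2}=\frac{J(w)}d,\qquad J:=\Big\langle G,\ \tfrac12\Delta G+\sum_a(\partial_a\log f)\,\partial_aG\Big\rangle.
\]
Let $\Pi(w)\ge1$ be a polynomial bound for $\nabla\log f$ and the first two derivatives of $G$ on the unit ball around $w$. Then $|\beta(w,x)|\le C\,\Pi(w)^2(x\wedge1)^2$. For $x\le1/\Pi(w)$ this holds because the conditional mean of $u$ is $O(\Pi(w)x^2)$, and otherwise because $|\beta|\le1$.

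For $x\le1$, divide each unit cube of the integer lattice into $O(x^{-d})$ cubes $I$ of diameter at most $x$, and let $p_I:=P(\WW_1\in I)$. For every $\alpha\in(0,1)$, H\"older's inequality and the moment assumption yield
\begin{equation}\label{tail}
P(\varrho>x)\le\sum_I\min\{p_I,1/n\}\le n^{-\alpha}\sum_Ip_I^{1-\alpha}\le C_\alpha(nx^d)^{-\alpha}.
\end{equation}
For $d\le2$, this gives $\E(\varrho\wedge1)^2=O(n^{-\alpha})$. By H\"older's inequality, $\beta_n=O(n^{-\alpha})$ for every $\alpha<1$.

For $d\ge3$, \eqref{tail} shows that $n^{2/d}\,\Pi(\WW_1)^2(\varrho\wedge1)^2$ is uniformly integrable. Given $\WW_1=w$, the variable $n\omega_df(w)\varrho^d$ is asymptotically standard exponential. Therefore
\[
n^{2/d}\beta_n\longrightarrow\frac{\Gamma(1+2/d)}{d\,\omega_d^{2/d}}\int f^{1-2/d}J\,dw.
\]
With $\psi:=\|G\|^2$, we have $J=\frac14\Delta\psi-\frac12\sum_a\|\partial_aG\|^2+\frac12\nabla\log f\cdot\nabla\psi$. Since $f^{1-2/d}$ integrates every polynomial, integration by parts gives
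\[
\int f^{1-2/d}\,\nabla\log f\cdot\nabla\psi\,dw=-\frac d{d-2}\int f^{1-2/d}\,\Delta\psi\,dw.
\]
Collecting terms proves the claim.
\end{proof}

\bigskip\noindent{\bf Step 2: A uniform expansion.}
For fixed $i$, let $U_k$ be the $k$th observation of $F_{Y_i}(Y_i)$, and put
\[
G_k:=G(\WW_k),\qquad e_k:=\1_{\{U_k\ge\,\cdot\,\}}-G_k,\qquad \ell_k:=\langle G_k,e_k\rangle.
\]
These do not depend on $A\supseteq S$. Let $\cF_i$ be generated by all observations of $\XX,Y_1,\dots,Y_{i-1}$. Given $\cF_i$, the graph is fixed and the $e_k$ are independent and centered. From $U_k\wedge U_l=\langle G_k+e_k,G_l+e_l\rangle$ we obtain
\begin{equation}\label{dec}
U_k\wedge U_l=\big[\|G_k\|^2+2\ell_k\big]+\big[\ell_l-\ell_k+\langle e_k,e_l\rangle\big]+\langle G_k+e_k-e_l,G_l-G_k\rangle.
\end{equation}
Take $l=N(k)$ and sum over $k$. The second bracket gives
\[
Q_i(A):=\sum_k(\deg(k)-1)\,\ell_k+\sum_k\langle e_k,e_{N(k)}\rangle,\qquad Q(A):=\sum_{i=1}^qQ_i(A).
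\]

\begin{proposition}[Uniform expansion]\label{expansion}~
There are random variables $C_n=\Lambda(S)+O_P(n^{-1/2})$ such that, for fixed $m\ge0$ and uniformly over $A\supseteq S$ with $|A|=s+m$,
\[
\Lambda_n(A)=C_n+6Q(A)/n-B_mn^{-2/d_m}+o_P(\lambda+n^{-2/d_m}).
\]
\end{proposition}

\begin{proof}
There are at most $p^m$ such sets, and the vectors $(\XX_A,\YY)$ all have the same law. Fix $i$. Let $\mathbb U_n$ be the uniform empirical process of the $U_k$, and let $H_n^A$ be the empirical law of the minima $U_k\wedge U_{N(k)}$. By \eqref{xin},
\begin{equation}\label{ranks}
\xi_n(Y_i,\WW^{A,i})=\frac6n\sum_kU_k\wedge U_{N(k)}-2+\frac6{\sqrt n}\int\mathbb U_n\,dH_n^A+O(1/n).
\end{equation}
Define the law $H$ by $H([t,1]):=\E[G_1(t)^2]$. It is continuous and does not depend on $A$. By continuity of $G$, the functions $\E H_n^A([t,1])=\E[G_1(t)G_{N(1)}(t)]$ converge to $H([t,1])$ in $L^1(dt)$, and by monotonicity for every $t$. For an interval $I$, the statistic $nH_n^A(I)$ is local. Hence \eqref{mcd} and $L=o(n)$ give $\max_A|H_n^A(I)-H(I)|=o_P(1)$. The process $\mathbb U_n$ is bounded in probability and asymptotically equicontinuous. Approximating it by a step function on a fixed fine partition, we get
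\[
\max_A\Big|\int\mathbb U_n\,d(H_n^A-H)\Big|=o_P(1).
\]
Define $C_n$ as the sum over $i$ of $\frac6n\sum_k(\|G_k\|^2+2\ell_k)-2+6n^{-1/2}\int\mathbb U_n\,dH$. By \eqref{xi}, it equals $\Lambda(S)+O_P(n^{-1/2})$.

It remains to treat the sum $\cR(A)$, over $i$ and $k$, of the last term in \eqref{dec}. That term is at most $2\|G_l-G_k\|$ in absolute value. Since degrees are bounded,
\[
\sum_k(D_k\cR(A))^2\le C\sum_i\sum_k\big(\|G_k-G_{N(k)}\|^2+\|G_k-G_{N_2(k)}\|^2\big).
\]
The right-hand side is local with mean $o(n)$. So Lemma \ref{negl} applies, and a union bound gives $\max_A|\cR(A)-\E\cR(A)|=o_P(n\lambda)$. Finally, $\E\cR(A)/n$ is the sum over $i$ of the quantities $\beta_n$ in Lemma \ref{bias}. Only $i=q$ has dimension $d_m$, and the other dimensions are smaller. Thus $6\,\E\cR(A)/n=-B_mn^{-2/d_m}+o(n^{-1/2}+n^{-2/d_m})$.
\end{proof}

\bigskip\noindent{\bf Step 3: Gaussian behavior of $Q(A)$.}
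Put $v_m:=\sigma_m^2/36$.

\begin{lemma}\label{annealed}~
\begin{enumerate}[(i)]
\item For finitely many distinct sets $A\supseteq S$, the variables $Q(A)/\sqrt n$ converge jointly to independent $N(0,v_{|A|-s})$ variables.
\item For fixed $A\supseteq S$ and $\theta\in\R$, we have $\log\E e^{\theta\lambda Q(A)}=\theta^2v_{|A|-s}L/2+o(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a fixed linear combination $\bar Q_i=\sum_Ac_AQ_i(A)$, and let $V_i$ be its conditional variance given $\cF_i$. Conditionally, the $\ell_k$ and the variables $\langle e_k,e_l\rangle$ for unordered pairs $k\neq l$ are orthogonal. With $K_k$ the conditional covariance kernel of $e_k$, the conditional variance of $Q_i(A)$ is therefore
\[
\sum_k(\deg(k)-1)^2\,\E[\ell_k^2\mid\cF_i]+\sum_k\big(1+\1_{\{N(N(k))=k\}}\big)\iint K_kK_{N(k)}.
\]
The conditional covariance of $Q_i(A)$ and $Q_i(A')$ is
\[
\sum_k(\deg(k)-1)(\deg'(k)-1)\,\E[\ell_k^2\mid\cF_i]+O(\#\{\text{common undirected edges}\}).
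\]
By Lemma \ref{geom} and continuity of $G$, the ratio $\E V_i/n$ has a limit $\bar v_i$, and $\sum_i\bar v_i=\sum_Ac_A^2v_{|A|-s}$. As $V_i$ is local, $|V_i-n\bar v_i|\le\varepsilon n$ outside an event of probability at most $e^{-c_\varepsilon n}$.

We use the following bound from \cite[Chapter 9]{FMN}. If $N$ variables are bounded by $b$ and have a dependency graph of maximal degree $D$, then the $a$th cumulant of their sum is at most $2^{a-1}a^{a-2}N(D+1)^{a-1}b^a$ in absolute value. Given $\cF_i$, this applies to $\bar Q_i$, written as a sum over edges, with $N=O(n)$ and bounded $D$ and $b$. Hence, for complex $|z|\le c$,
\begin{equation}\label{cum}
\E[e^{z\bar Q_i}\mid\cF_i]=\exp\big(z^2V_i/2+O(n|z|^3)\big).
\end{equation}
Since $\bar Q_1,\dots,\bar Q_{i-1}$ are $\cF_i$-measurable, we may apply \eqref{cum} successively for $i=q,\dots,1$. With $z$ imaginary and $|z|=n^{-1/2}$, this proves (i) by the Cram\'er--Wold device. With $z=\theta\lambda$, it proves (ii). Indeed, $n\lambda^3=o(L)$, and each exceptional event contributes at most $e^{C\lambda n-c_\varepsilon n}=o(1)$ to an expectation that is at least one by Jensen's inequality.
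\end{proof}

\bigskip\noindent{\bf Step 4: Conditioning on the selected predictors.}
For $A\supseteq S$, let $\cD_A$ be generated by the observations of $(\XX_A,\YY)$. Given $\cD_A$, the data columns $j\notin A$ are i.i.d. Hence
\[
\pi_A(x):=P\big(Q(A\cup\{j\})>x\sqrt{nL}\ \big|\ \cD_A\big)
\]
does not depend on $j\notin A$. To evaluate it, we control a conditional moment generating function through the overlap of two independent copies, an idea from the theory of spin glasses; see \cite{Chat}.

\begin{proposition}[Conditional moderate deviations]\label{quenched}~
Let $p\to\infty$, $m\ge1$ and $x>0$. Uniformly over $A\supseteq S$ with $|A|=s+m-1$,
\[
\pi_A(x)=p^{-x^2/(2v_m)+o_P(1)}.
\]
\end{proposition}

\begin{proof}
Take distinct $j,j'\notin A$, and write $Q:=Q(A\cup\{j\})$ and $Q':=Q(A\cup\{j'\})$. The overlap $\Omega:=\sum_kD_kQ\,D_kQ'$ is local. We first show that $\E\Omega=o(n)$.

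For $i\ne i'$, we have $\E[D_1Q_i\,D_1Q'_{i'}]=0$, because given $\cF_{i\vee i'}$ one factor is fixed and the other is centered. Now let $i=i'$. On the $\cF_i$-measurable event $\{\cN\cap\cN'=\emptyset\}$, the two factors are conditionally independent given $\cF_i$ and $U_1$. Their conditional means are $(\deg(1)-1)\ell_1$ and $(\deg'(1)-1)\ell_1$. Lemma \ref{geom}(ii) thus gives $\E\Omega=o(n)$, and by \eqref{mcd},
\begin{equation}\label{overlap}
P(\Omega>\varepsilon n)\le e^{-c_\varepsilon n}\quad\text{for large }n.
\end{equation}

Fix $\theta\ne0$, put $t:=\theta\lambda$, and define
\[
F:=t^{-1}\log\E[e^{tQ}\mid\cD_A].
\]
This is a function of the $n$ observations of $(\XX_A,\YY)$, with $|F|\le Cn$. Let $\E_t$ denote conditional expectation given $\cD_A$ after reweighting by a density proportional to $e^{t(Q+Q')}$. The columns $j$ and $j'$ remain i.i.d.\ under $\E_t$. Since $D_kQ$ is bounded,
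\[
D_kF=-t^{-1}\log\E_te^{-tD_kQ}=\E_tD_kQ+O(\lambda).
\]
The reweighting density is at most $e^{C\lambda n}$, and so
\[
\sum_k(\E_tD_kQ)^2=\E_t\Omega\le\varepsilon n+Cn\,e^{C\lambda n}\,P(\Omega>\varepsilon n\mid\cD_A).
\]
By \eqref{overlap} and Markov's inequality, $F$ satisfies the assumptions of Lemma \ref{negl}. Since $\E e^{tF}=\E e^{tQ}$, the first conclusion of that lemma and Lemma \ref{annealed}(ii) yield $t\,\E F=\theta^2v_mL/2+o(L)$. The second conclusion and a union bound then give
\[
\max_A\Big|L^{-1}\log\E[e^{\theta\lambda Q}\mid\cD_A]-\theta^2v_m/2\Big|\longrightarrow0\quad\text{in probability.}
\]
Every subsequence has a further subsequence along which this holds almost surely for all rational $\theta$, and hence, by convexity, for all $\theta$. For any sequence of sets $A$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} then shows that the conditional laws of $Q/\sqrt{nL}$ satisfy a large deviation principle with speed $L$ and rate function $x^2/(2v_m)$. Choosing for each $n$ the set with the largest error proves the claim.
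\end{proof}

\bigskip\noindent{\bf Step 5: The selection path.}

\begin{proof}[Proof of Theorem \ref{path}]
Only finitely many laws of $(\XX_A,\YY)$ occur for $|A|\le s$. For each of them, $\E\Lambda_n(A)\to\Lambda(A)$, because $\xi_n$ is bounded and converges almost surely to $\xi$ \cite{AC}. By \eqref{mcd}, $\max_{|A|\le s}|\Lambda_n(A)-\Lambda(A)|=o_P(1)$. Assumption \ref{ass}(iii) and the monotonicity of $\Lambda$ now show that, with probability tending to one, each of the first $s$ steps adds an element of $S$ and increases $\Lambda_n$. This is the first assertion, and we may henceforth start the path at $S$.

Part (ii) and the case $m=0$ of part (i) follow from Proposition \ref{expansion} and Lemma \ref{annealed}(i). Let $m\ge1$, $p\to\infty$ and $\hat A:=\hat S_{s+m-1}$. By Proposition \ref{expansion}, it suffices to prove that
\begin{equation}\label{max}
\max_{j\notin\hat A}Q(\hat A\cup\{j\})/\sqrt{nL}\longrightarrow\sqrt{2v_m}\quad\text{in probability.}
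\end{equation}

Let $0<x<\sqrt{2v_m}$. By Proposition \ref{quenched}, there is $\eta>0$ such that, with probability tending to one, $\pi_A(x)\ge p^{-1+\eta}$ for all $A$. For a fixed $A$ with this property, the conditional probability given $\cD_A$ that no $j\notin A$ has $Q(A\cup\{j\})>x\sqrt{nL}$ is at most $\exp(-p^\eta/2)$. A union bound over the at most $p^{m-1}$ sets $A$ gives the lower bound in \eqref{max}.

Let $x>\sqrt{2v_m}$. Now there is $\eta>0$ such that, with probability tending to one, $\pi_A(x)\le p^{-1-\eta}$ for all $A$. For $j>s$, let $\hat A_j$ be the result of $m-1$ steps from $S$ when predictor $j$ is withheld. If $j\notin\hat A$, then $\hat A_j=\hat A$. Given $\cD_S$, column $j$ is independent of the columns that determine $\hat A_j$. Hence
\[
P\big(Q(\hat A_j\cup\{j\})>x\sqrt{nL},\ \pi_{\hat A_j}(x)\le p^{-1-\eta}\big)\le p^{-1-\eta}.
\]
Summing over $j$ gives the upper bound in \eqref{max}.
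\end{proof}

\section{Remaining Proofs from Sections \ref{secmain} and \ref{secfix}}

\begin{proof}[Proof of Theorem \ref{exact}]
Up to an event of vanishing probability, $\hat S=S$ if and only if $\Lambda_n(\hat S_{s+1})-\Lambda_n(S)\le0$. By passing to subsequences, we may assume that $p$ is fixed or tends to infinity.

If $p\to\infty$, then by Theorem \ref{path}(i) this difference equals
\[
(\sigma_1+o_P(1))\sqrt{2L/n}-(B_1+o_P(1))\,n^{-2/(s+q)}.
\]
For $s+q\le4$ the first term dominates. For $s+q\ge5$, comparing the two terms gives (ii) and (iii).

If $p$ is fixed, we use Theorem \ref{path}(ii). For $s+q\ge5$, the difference is $-(B_1+o_P(1))n^{-2/(s+q)}$. For $s+q\le4$, after multiplication by $\sqrt n$ it converges in distribution to $\sigma_1\max_{j>s}Z_j-B_1-\sigma_0Z$, with independent standard normal $Z,Z_{s+1},\dots,Z_p$. Conditioning on $Z$ gives the formula in (i).
\end{proof}

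\begin{proof}[Proof of Corollary \ref{size}]
The smallest $m\ge1$ with $d_m>4/(1-\gamma)$ is $m^*=s^*-s+1$. It satisfies $d_{m^*}\ge5$ and $\lambda=o(n^{-2/d_{m^*}})$. By Theorem \ref{path}(i), the increment of $\Lambda_n$ at step $s+m^*$ is $-(B_{m^*}+o_P(1))n^{-2/d_{m^*}}$, so this step is not accepted. Under the additional conditions, $n^{-2/d_m}=o(\lambda)$ for $1\le m<m^*$. The earlier increments, divided by $\sqrt2\lambda$, then converge to the positive numbers $\sigma_1,\sigma_2-\sigma_1,\dots$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{normal}]
The regularity conditions are immediate from the form of normal conditional laws. We may center all variables and write $Y_q=b^\top\WW^{S,q}+\tau Z$, with $b\ne0$, $\tau>0$ and an independent standard normal $Z$. The first term in \eqref{B} is positive. Further, $\|G(w)\|^2=\Psi(b^\top w)$ with
\[
\Psi(u)=\int\Phi\big((u-y)/\tau\big)^2\,dP^{Y_q}(y).
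\]
The identity $\Phi^2=\Phi-\Phi(1-\Phi)$ gives a decomposition $\Psi=\Psi_1-\Psi_2$. Here $\Psi_1-1/2$ is odd. The function $\Psi_2$ is a convolution of even log-concave functions, so it is even and nonincreasing on $[0,\infty)$.

Under the law with density proportional to $f_m^{1-2/d}$, the variable $V=b^\top w$ is centered normal. Hence $\E\Psi_1''(V)=0$ and $\E\Psi_2''(V)=\E[V\Psi_2'(V)]/\E V^2\le0$. Since $\Delta\|G\|^2=|b|^2\Psi''(b^\top w)$, the second term in \eqref{B} is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cosine}]
The response $-Y$ corresponds to replacing $\varepsilon$ by $-\varepsilon$, so we allow both signs. Parts (i) and (ii) of Assumption \ref{ass} are clear. Part (iii) holds because each additional $X_j$ with $j\le s$ changes the conditional mean of $Y$.

Put $g(x):=\sum_{j\le s}\cos x_j$. Then $\|G\|^2=\Psi(\varepsilon g)$ with $\Psi(u)=\E[\Phi(u-Y)^2]$. The derivative $\Psi''$ is bounded uniformly in $\varepsilon$. For $|u|\le s|\varepsilon|$, we have $\Psi'(u)=c_0+O(|\varepsilon|)$ with $c_0=2\,\E[\Phi(Z)\Phi'(Z)]>0$. As $\Delta g=-g$, it follows that, uniformly in $x$,
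\[
\sum_a\|\partial_aG\|^2=O(\varepsilon^2),\qquad\Delta\|G\|^2=-c_0\,\varepsilon g+O(\varepsilon^2).
\]
The function $f_m^{1-2/d}$ is proportional to the density of independent centered normal coordinates with variance $d/(d-2)\le2$. Under this density, $g$ has mean at least $s/e$. Also, $(d+2)/(2(d-2))\in[1/2,3/2]$. Thus, for small $|\varepsilon|\neq0$, all $B_m$ have the sign of $-\varepsilon$.

Now (ii) follows from Theorem \ref{exact}(ii). For (i), Theorem \ref{path} shows that, for each fixed $m\ge1$ with $s+m\le p$, the increment at step $s+m$ is $(|B_m|+o_P(1))n^{-2/d_m}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{artificial}]
The artificial responses add a constant to $\Lambda$, so Assumption \ref{ass} remains valid. The map $G$ of the last response depends only on $(V_1,V_2)$. The density $f_1$ is the product of the density of $(V_1,V_2)$ and that of the data. So the integral in \eqref{B} factorizes, and the proof of Proposition \ref{normal} gives $B_1>0$. Since $s+q+3\ge5$, Theorem \ref{exact}(ii) applies.
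\end{proof}

\begin{proof}[Proof of Theorem \ref{balanced}]
All estimates below are uniform over $|A|\le2q/\delta+1$, by a union bound over $p^{O(1)}$ sets. Fix $A$ and $i$, and let $\WW_k\in\R^d$ be the extended observations, so that $d=r+|A|+i-1\ge3$. Let $k'$ be the partner of $k$, and put
\[
\varrho_k:=|\WW_k-\WW_{k'}|,\qquad G_k:=G^{A,i}(\WW_k),\qquad\cE_i(A):=\frac1n\sum_k\|G_k-G_{k'}\|^2.
\]
Since $k\mapsto k'$ is a permutation,
\[
\frac1n\sum_k\langle G_k,G_{k'}\rangle=\frac1n\sum_k\|G_k\|^2-\frac12\cE_i(A).
\]
This identity removes the term of indefinite sign. Given the $\WW_k$, the minima $U_k\wedge U_{k'}$ of different pairs are independent, with means $\langle G_k,G_{k'}\rangle$. We apply Hoeffding's inequality to them and to $\sum_k\|G_k\|^2$. Formula \eqref{ranks} also holds for the matching, and $\sup|\mathbb U_n|=O_P(1)$. Therefore
\begin{equation}\label{energy}
\Lambda_n^*(A)=\Lambda(A)-3\sum_{i=1}^q\cE_i(A)+O_P(\lambda).
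\end{equation}

\emph{Upper bound for $\cE_i(A)$.} By the greedy rule, any two points with $\varrho_k>x$ are more than $x$ apart. Hence, for $x\le R$,
\begin{equation}\label{pack}
\#\{k:|\WW_k|\le R,\ \varrho_k>x\}\le(3R/x)^d.
\end{equation}
Since $d\ge3$, integration gives $n^{-1}\sum_{|\WW_k|\le R}(\varrho_k\wedge1)^2\le CR^2n^{-2/d}$ for $R\ge1$. For these $k$, we have $\|G_k-G_{k'}\|\le CR^C(\varrho_k\wedge1)$. Let $R$ be a small power of $n$. By the moment bounds and Hoeffding's inequality, the proportion of $k$ with $|\WW_k|>R$ is $O_P(\lambda)$. Thus, for every $\eta>0$,
\begin{equation}\label{upper}
\cE_i(A)\le C_\eta n^{-2/d+\eta}+O_P(\lambda).
\end{equation}

\emph{Lower bound for $\cE_i(A)$.} Let $A\supseteq S$, so that $G^{A,i}=G^{S,i}$, and suppose that this map is not almost surely constant. Choose a unit vector $\phi$ such that $g:=\langle G^{S,i},\phi\rangle$ is not almost surely constant. The function $g$ is locally Lipschitz, and $\WW^{S,i}$ has a positive density on a connected open set of full probability. By Rademacher's theorem, $g$ has a nonzero derivative at $\WW^{S,i}$ with some probability $4\kappa>0$.

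Put $h:=n^{-1/d}$. By \eqref{pack} with a large constant $R$, there is $M$ such that, with probability tending to one, all but $\kappa n$ indices satisfy $\varrho_k\le Mh$. Call $k$ \emph{good} if every $l\ne k$ with $|\WW_l-\WW_k|\le Mh$ satisfies
\[
|\WW_l-\WW_k|>\varepsilon h\qquad\text{and}\qquad|g(\WW_l)-g(\WW_k)|>\varepsilon h.
\]
At a point $w$ with $\nabla g(w)\neq0$, the volume of the forbidden region, multiplied by $n$, converges to the volume of
\[
\{u:|u|\le M,\ \min(|u|,|\nabla g(w)\cdot u|)\le\varepsilon\}.
\]
This tends to $0$ with $\varepsilon$. The densities are uniformly bounded, so by Fatou's lemma we can fix $\varepsilon>0$ such that $P(k\text{ is good})\ge3\kappa$ for all $A$ and large $n$.

Good points are $\varepsilon h$-separated. Inserting a point therefore spoils only boundedly many of them, and their number has bounded differences. By McDiarmid's inequality, there are at least $2\kappa n$ good indices outside an event of probability $e^{-cn}$. At least $\kappa n$ of them have $\varrho_k\le Mh$, and thus $\|G_k-G_{k'}\|>\varepsilon h$. So, with probability tending to one,
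\begin{equation}\label{lower}
\cE_i(A)\ge\kappa\varepsilon^2n^{-2/d}.
\end{equation}

\emph{Conclusion.} Let $A\supseteq S$ and $j\notin A$, with $|A|\le2q/\delta$. Indices $i$ with constant $G^{S,i}$ contribute nothing to the sum in \eqref{energy}. At least one other index exists, since $\Lambda(S)\ge\delta$. For each such index, \eqref{upper} and \eqref{lower} give
\[
\cE_i(A\cup\{j\})-\cE_i(A)\ge c\,n^{-2/(d+1)}-O_P(\lambda),\qquad d\ge r+s.
\]
By assumption, $\lambda=o(n^{-2/(r+s+1)})$. Hence, with probability tending to one,
\begin{equation}\label{strict}
\Lambda_n^*(A\cup\{j\})<\Lambda_n^*(A)\quad\text{for all such }A\text{ and }j.
\end{equation}
By \eqref{energy} and \eqref{upper}, we may also assume that $|\Lambda_n^*-\Lambda|<\delta/4$ on all sets of size at most $2q/\delta+1$.

As long as the current set does not contain $S$, the forward phase continues and raises $\Lambda\in[0,q]$ by at least $\delta/2$. It thus reaches a superset of $S$ within $2q/\delta$ steps, and stops there by \eqref{strict}. Deleting an element of $S$ from a superset of $S$ lowers $\Lambda$ by at least $\delta$, by Assumption \ref{ass2}(i), and hence lowers $\Lambda_n^*$. Deleting any other element raises $\Lambda_n^*$ by \eqref{strict}. The backward phase therefore ends at $S$.
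\end{proof}

\section{Discussion}

The stopping rule of FOCI and MFOCI has no explicit penalty, and the nearest neighbor bias takes its place. In smooth models this works only if the bias exceeds the noise, which requires $s+q\ge5$, and only if it has the right sign. Artificial responses, or a matching with artificial coordinates, secure both properties.

Several cases are not covered. The sharp threshold is proved for conditionally i.i.d.\ irrelevant predictors and a fixed order of the responses. We have not treated the critical window $\log p\sim L_n^*$, or the case $B_1=0$ with $s+q\ge5$. The dimensions $s$ and $q$ and the signal strength are fixed throughout. Since the bias also works against relevant predictors, we expect that too many responses hide weak signals. Locating this second transition, with $q$ growing with $n$, remains open.

\end{document}
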